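\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand\R{{\mathbb{R}}}
\newcommand\Z{{\mathbb{Z}}}
\newcommand\Q{{\mathbb{Q}}}
\newcommand\C{{\mathbb{C}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\CE{{\mathcal E}}
\newcommand\CV{{\mathcal V}}
\newcommand\one{{\mathbf 1}}
\newcommand\eps{\varepsilon}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Span}{span}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{corollary}[subsection]{Corollary}
\newtheorem{claim}[subsection]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}

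\begin{document}

\title{Inverse Littlewood--Offord theory for strongly Rayleigh measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an inverse Littlewood--Offord theorem for sums $\sum a_iX_i$, where the $a_i$ lie in any Abelian group and $X$ is any homogeneous strongly Rayleigh vector. If the concentration probability is polynomially large, then most differences $a_i-a_j$, weighted by $-\Cov(X_i,X_j)$, lie in a coset-progression of bounded rank whose size has optimal order. The proof rests on sharp upper and lower bounds for the characteristic function of $X$. As an application, an $n\times n$ zero-one matrix with iid strongly Rayleigh rows of fixed positive sum is singular with probability between $e^{-3\kappa n}$ and $n^Ce^{-c\kappa n}$. Here $\kappa$ is the minimum cut of the covariance weights, and $C,c>0$ are absolute constants.
\end{abstract}

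\maketitle

\section{Introduction}

Let $A=(a_1,\dots,a_n)$, $n\ge2$, be a list of elements of an Abelian group $G$, and let $X=(X_1,\dots,X_n)$ be a random integer vector. We study
$$S:=\sum_{i=1}^n a_iX_i,\qquad \rho=\rho_X(A):=\sup_{a\in G}\P(S=a).$$
For independent random signs and nonzero real coefficients, Erd\H{o}s \cite{E} sharpened an estimate of Littlewood and Offord \cite{LO} to $\rho=O(n^{-1/2})$. S\'ark\"ozy and Szemer\'edi \cite{SSz} obtained $O(n^{-3/2})$ for distinct coefficients, and Hal\'asz \cite{H} developed a general Fourier method for such bounds. The inverse theory of Tao and Vu \cite{TVinverse} explains large values of $\rho$ by the following structures.

\begin{definition}
A \emph{symmetric coset-progression of rank $r\ge0$} is a set $H+P$, where $H$ is a finite subgroup of $G$ and
$$P=\{x_1g_1+\dots+x_rg_r:\ x_l\in\Z,\ |x_l|\le N_l\}.$$
It is \emph{proper} if each of its elements determines both its $H$-component and its coordinates $x_l$. We write $P_s$ for the progression with bounds $sN_l$, and call $H+P$ \emph{$2$-proper} if $H+P_2$ is proper.
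\end{definition}

Nguyen and Vu \cite{NV} found the optimal statement for independent signs and real coefficients. If $\rho\ge n^{-C}$ and $n^\eps\le n'\le n$, then all but $n'$ coefficients lie in a progression of bounded rank $r$ and size $O(\rho^{-1}(n')^{-r/2})$. Koenig, Nguyen and Pan \cite{KNP}, whose paper is our starting point, treated three more models: lazy signs in finite Abelian groups, sums of a random $m$-element subset of real numbers, and symmetric classical random walks. Their second model has dependent coordinates. It is compared with an independent model by conditioning, and a factor $\sqrt{n/n'}$ is lost. Fixed-size subsets and random permutations have since been studied in \cite{BBDV,DNPTV,HPZ,NTV}.

All of these models are built from independent choices or from a uniform permutation. We develop the theory for a much larger class, introduced by Borcea, Br\"and\'en and Liggett \cite{BBL}.

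\begin{definition}
A finitely supported random vector $X\in\Z_{\ge0}^n$ is \emph{strongly Rayleigh} if its generating polynomial
$$g(z):=\E\,z_1^{X_1}\cdots z_n^{X_n}$$
is \emph{stable}, meaning that $g(z)\neq0$ whenever $\Im z_i>0$ for all $i$. It is \emph{homogeneous of degree $m$} if $\sum_iX_i=m$ almost surely.
\end{definition}

The class contains the three models of \cite{KNP}. It also contains weighted random spanning trees of any connected graph, determinantal processes with Hermitian kernel on a finite set, and finite symmetric exclusion processes started from a fixed configuration \cite{BBL}. Assuming homogeneity costs nothing in the study of $\rho$: appending the coordinate $\deg g-\sum X_i$ preserves the strong Rayleigh property \cite[Section 4]{BBL}, and we give it the coefficient $0$.

For a homogeneous strongly Rayleigh vector we put
$$c_{ij}:=-\Cov(X_i,X_j)\quad(i\ne j),\qquad W:=\sum_{i<j}c_{ij}=\frac12\sum_i\Var X_i.$$
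The weights $c_{ij}$ are nonnegative \cite{BBL}. The rows of the covariance matrix sum to zero, so for $z\in\C^n$
\begin{equation}\label{eqn:energy}
\CE(z):=\Var\Big(\sum_i z_iX_i\Big)=\sum_{i<j}c_{ij}|z_i-z_j|^2 .
\end{equation}
Our main results show that these weights alone govern (1) the inverse problem (Theorems \ref{theorem:inverse} and \ref{theorem:converse}); (2) the size of the characteristic function (Theorem \ref{theorem:fourier}); and (3) the singularity of matrices with strongly Rayleigh rows (Theorem \ref{theorem:singular}).

\medskip
{\bf Notations.} For complex $Z$, $\Var Z=\E|Z-\E Z|^2$. Implied constants depend only on their subscripts. The $k$-fold sumset of $B$ is $kB$. We regard $G$ as discrete, and integrate over its dual $\widehat G$ with respect to the Haar probability measure $\mu$. The adjugate of a matrix $K$ is $\adj K$, and the empty matrix has determinant $1$.

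\subsection{Inverse results in arbitrary Abelian groups}

\begin{theorem}[Inverse theorem, main result I]\label{theorem:inverse}
Let $C>0$, and let $t$ be sufficiently large in terms of $C$. Let $X$ be homogeneous and strongly Rayleigh, let $G$ be any Abelian group, and assume that
$$\rho=\rho_X(A)\ge t^{-C}.$$
Then there is a symmetric proper coset-progression $H+P$ of rank $r\le2C$ such that
$$\sum_{i<j:\ a_i-a_j\notin H+P}c_{ij}\le t\qquad\text{and}\qquad |H+P|=O_C\big(\rho^{-1}t^{-r/2}\big).$$
The same holds with $c_{ij}$ replaced by any weights $c'_{ij}\ge0$ that satisfy $\sum_{i<j}c'_{ij}(u_i-u_j)^2\le\CE(u)$ for all $u\in\R^n$.
\end{theorem}

Thus $W$ and $t$ take over the roles of $n$ and $n'$. The bounds do not involve the number of coordinates or the degree. For finite $G$, the discrepancy $\sup_a|\P(S=a)-1/|G||$ used in \cite{KNP} is at most $\rho$, so the theorem also holds with the discrepancy in place of $\rho$.

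For $t=\eps W$ the size bound is $O_{C,\eps}(\rho^{-1}W^{-r/2})$. The next result shows that this order is optimal in the sense of \cite{NV}, for every measure in the class: a progression that captures essentially all of the weight cannot be smaller.

\begin{theorem}[Converse]\label{theorem:converse}
Let $X$ be homogeneous and strongly Rayleigh. Let $H+P$ be a symmetric proper coset-progression of rank $r$, and assume that the pairs $i<j$ with $a_i-a_j\notin H+P$ have total weight at most $1/16$. Then
$$\rho_X(A)=\Omega_r\big(|H+P|^{-1}(1+W)^{-r/2}\big).$$
\end{theorem}

We say that $X$ has \emph{gap} $\lambda>0$ if $\CE(u)\ge\lambda\sum u_i^2$ for all real $u$ with $\sum u_i=0$. A gap turns information on differences into information on the coefficients themselves.

\begin{corollary}\label{cor:gap}
Let $X$ be homogeneous and strongly Rayleigh with gap $\lambda$.
\begin{enumerate}[(i)]
\item Assume that $\rho\ge(\lambda n')^{-C}$, where $\lambda n'$ is sufficiently large in terms of $C$. Then all but at most $n'$ of the $a_i$ lie in a translate of a symmetric proper coset-progression of rank $r=O_C(1)$ and size $O_C(\rho^{-1}(\lambda n')^{-r/2})$.
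\item If $G$ is torsion-free, the $a_i$ are distinct and $\lambda n\ge n^\eps$ with $\eps>0$, then $\rho=O_\eps(\lambda^{-1/2}n^{-3/2})$.
\end{enumerate}
\end{corollary}

A uniform $m$-element subset has gap $m(n-m)/(n(n-1))$. For $m\le n/2$, part (i) therefore removes the factor $\sqrt{n/n'}$ from the second main result of \cite{KNP}, and extends that result to all Abelian groups. A classical walk of $m$ uniform steps from $A$ has $g=((z_1+\dots+z_n)/n)^m$ and gap $m/n$. This covers the non-symmetric case left open in \cite{KNP}.

We also obtain an exact analogue of the inequality of Erd\H{o}s. Put
$$\varphi(w):=\int_0^1e^{-w(1-\cos2\pi x)}\,dx ,$$
so that $\varphi(w)\sim(2\pi w)^{-1/2}$ as $w\to\infty$.

\begin{corollary}\label{cor:erdos}
Let $X$ be homogeneous and strongly Rayleigh, and let $G$ be torsion-free. Then
$$\rho_X(A)\le\varphi(w),\qquad\text{where }w:=\sum_{i<j:\ a_i\ne a_j}c_{ij}.$$
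This is best possible for every $w>0$. For real $a_i$ we also have $\sup_x\P(|S-x|\le1)=O(\varphi(w'))$, where $w'$ is the total weight of the pairs with $|a_i-a_j|\ge1$.
\end{corollary}

The extremal example is the one that occurs for unweighted sums of independent Bernoulli variables; see Baillon, Cominetti and Vaisman \cite{BCV}.

\subsection{The characteristic function}

In the independent theory one starts by factoring the characteristic function. Our substitute for that factorization is the following.

\begin{theorem}[Two-sided Fourier estimate, main result II]\label{theorem:fourier}
Let $X$ be strongly Rayleigh and homogeneous of degree $m\ge1$. If $|z_1|=\dots=|z_n|=1$, then
$$1-\CE(z)\ \le\ |g(z)|^2\ \le\ \Big(1-\frac{\CE(z)}m\Big)^m\le e^{-\CE(z)} .$$
\end{theorem}

The first inequality can be written as
$$\Var\Big(\prod_iz_i^{X_i}\Big)\le\Var\Big(\sum_iz_iX_i\Big).$$
It is an equality when $m=1$. The second inequality is an equality for every classical random walk.

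For a determinantal process with a projection kernel both bounds are elementary, because $g(z)$ is then the determinant of a compression of a unitary matrix. General stable polynomials have no such representation \cite{Br}. We restrict $g$ to a three-dimensional space, where the Helton--Vinnikov theorem \cite{HV} supplies a determinant, and this gives the upper bound. That theorem does not guarantee a contraction, so the lower bound needs a separate induction.

\subsection{Singularity of random matrices with constraints}

The fixed-size model of \cite{KNP} comes from Nguyen's work \cite{Ng} on random zero-one matrices with $n/2$ ones in each row. We can treat any homogeneous strongly Rayleigh row distribution. The relevant parameter is the minimum cut
$$\kappa:=\min_{\emptyset\ne I\subsetneq[n]}\Var\Big(\sum_{i\in I}X_i\Big)=\min_{\emptyset\ne I\subsetneq[n]}\ \sum_{i\in I,\,j\notin I}c_{ij}.$$

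\begin{theorem}[Singularity, main result III]\label{theorem:singular}
There are absolute constants $C,c>0$ with the following property. Let $X\in\{0,1\}^n$ be strongly Rayleigh and homogeneous of positive degree. Let $Q_n$ be the $n\times n$ matrix whose rows are independent copies of $X$. Then
$$e^{-3\kappa n}\le\P(\det Q_n=0)\le n^Ce^{-c\kappa n}.$$
\end{theorem}

So the singularity probability is $e^{-\Theta(\kappa n)}$ once $\kappa n$ exceeds a large constant times $\log n$. No symmetry or gap is assumed. For independent signs, an exponential bound is the theorem of Kahn, Koml\'os and Szemer\'edi \cite{KKS}. For Nguyen's model it is due to Tran \cite{Tran}, and Jain, Sah and Sawhney \cite{JSS} found the exact exponential rate. Ferber, Kwan and Sauermann \cite{FKS} located the threshold for uniform sparse rows. We do not recover the sharp constants in these special cases.

\begin{corollary}[Spanning trees]\label{cor:trees}
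Let $X$ be the edge indicator vector of a uniform spanning tree of a graph with $n$ edges.
\begin{enumerate}[(i)]
\item For the complete graph on $v\to\infty$ vertices, $\P(\det Q_n=0)=e^{-\Theta(v)}$. If its edges carry distinct real weights, then the weight of the tree has $\rho=O(v^{-5/2})$, and this order is best possible.
\item For the torus $(\Z/N\Z)^d$ with $d\ge2$ fixed and $N\to\infty$, $\P(\det Q_n=0)=e^{-\Theta_d(n)}$.
\end{enumerate}
\end{corollary}

Two remarks on earlier work close the introduction.

\begin{remark}
Strongly Rayleigh measures are known to satisfy concentration inequalities \cite{PP} and central limit theorems \cite{GLP,MS}. We know of no earlier inverse theorem for the class. The method of \cite{MS} needs only a zero-free sector, and that hypothesis is too weak for our purposes. Indeed, let $\xi_1,\dots,\xi_n$ be independent fair bits, let $\xi_{n+1}=0$, and put $X_j=2\xi_j+\xi_{j+1}$. The covariance matrix lies between $I/4$ and $9I/4$, and $g(z)\ne0$ when all $|\arg z_j|<\pi/3$. Yet the distinct integers $a_j=(-2)^{n-j}$ give $S=2a_1\xi_1$, so $\rho=1/2$.
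\end{remark}

\begin{remark}
The passage from Theorem \ref{theorem:fourier} to Theorem \ref{theorem:inverse} follows the level set and dual set argument of \cite{NV,KNP}. The proof of Theorem \ref{theorem:singular} uses the row swapping of \cite{KKS}, in the form given in \cite{TVsing}, and Karger's idea \cite{Kar} of counting small cuts through a packing of spanning trees.
\end{remark}

\section{Supporting lemmas}

The first lemma is a Hermitian Helton--Vinnikov theorem with a prescribed principal minor. It is essentially known \cite{GKVW,PV}. We include a proof, following the factorization method of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman \cite{GKVW}.

We use the matrix Fej\'er--Riesz theorem on the line \cite[Chapter 6]{RR}. It says the following. Let $B(x)$ be a $d\times d$ matrix polynomial that is positive semidefinite on $\R$, with $\det B\not\equiv0$. Then $B(x)=R(x)^*R(x)$ on $\R$ for some complex $d\times d$ matrix polynomial $R$ that is invertible throughout the open upper half-plane.

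\begin{lemma}\label{lemma:rep}
Let $f,h\in\R[t,x,y]$ be homogeneous of degrees $d\ge1$ and $d-1$, with $f(1,0,0)=h(1,0,0)=1$. Assume that $f\ne0$ and $\Im(h/f)\le0$ whenever $x,y\in\R$ and $\Im t>0$. Then there are Hermitian $d\times d$ matrices $U,V$ with
$$f=\det(tI+xU+yV),\qquad h=\det(tI+xU'+yV'),$$
where a prime denotes deletion of the first row and column.
\end{lemma}

If only $f$ is given, then $h=d^{-1}\partial_tf$ satisfies the hypothesis, since $f$ has only real roots in $t$.

\begin{proof}
We induct on $d$. Suppose that $f$ and $h$ have a nonconstant real common factor $k$, normalized by $k(1,0,0)=1$. Then we apply the induction hypothesis to $(f/k,h/k)$ and to $(k,\partial_tk/\deg k)$, and take direct sums. So we may assume that $f$ and $h$ are coprime.

Set $y=1$. For real $x$, the sign condition forces the poles of $h/f$ to be simple, with positive residues. Thus
$$\frac hf=\int\frac{d\nu_x(s)}{t-s}=\sum_{k\ge0}s_k(x)t^{-k-1}\qquad(|t|\text{ large}),$$
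where $\nu_x$ is a probability measure on the roots of $f(\cdot,x,1)$. The moments $s_k$ are polynomials because $f$ is monic in $t$. By coprimality, $\nu_x$ has $d$ atoms for all but finitely many $x$. Hence the Gram matrix $B=(s_{i+j})_{0\le i,j<d}$ has a factorization $B=R^*R$ as above.

Let $\Gamma(x)$ be the matrix of multiplication by $t$ modulo $f$, in the basis $1,t,\dots,t^{d-1}$. Its characteristic polynomial is $f$, and $B\Gamma^k=(s_{i+j+k})_{i,j}$. The rational matrix $N:=R\Gamma R^{-1}$ has no pole in the open upper half-plane. At real points where $B$ is invertible it equals $(R^{-1})^*B\Gamma R^{-1}$, which is Hermitian. So $N(x)=N(\bar x)^*$, and there is no pole in the lower half-plane either. At those same real points the eigenvalues of $N$ are the roots of $f(\cdot,x,1)$, and therefore $N$ has norm at most a constant times $1+|x|$. It follows that $N$ has no poles at all and that $N=-xU-V$ with $U,V$ Hermitian.

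The first column $e$ of $R$ is a polynomial vector with $|e|^2=s_0=1$ on $\R$, so it is constant. Moreover $e^*N^ke=s_k$, which gives $e^*(tI-N)^{-1}e=h/f$. Pass to an orthonormal basis beginning with $e$. Cramer's rule and homogeneity now give both formulas.
\end{proof}

For a Hermitian $d\times d$ matrix $K$ put
$$F(K):=\det K-1+d-\tr K .$$
The formula for a rank-one perturbation of a determinant gives
\begin{equation}\label{eqn:rankone}
F(K-p\,yy^*)=F(K)+p\,y^*(I-\adj K)y\qquad(p\in\R,\ y\in\C^d).
\end{equation}

\begin{lemma}\label{lemma:matrix}
Let $K$ be a positive semidefinite $d\times d$ matrix with $\tr K\le d$ and $F(K)\ge0$. Let $L$ be $K$ with its first row and column deleted.
\begin{enumerate}[(i)]
\item The matrix $I-\adj K$ is positive semidefinite.
\item If $F(L)<0$, then $y^*(I-\adj K)y\ge b^*(I-\adj L)b$ for all $y=(\tau,b)\in\C\times\C^{d-1}$.
\end{enumerate}
\end{lemma}

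\begin{proof}
(i) Let $s_1\ge\dots\ge s_d\ge0$ be the eigenvalues of $K$. The largest eigenvalue of $\adj K$ is $\Pi=\prod_{k<d}s_k$. With $x=\sum_{k<d}(s_k-1)$ we have $\Pi\le e^x$, and the two hypotheses read
$$s_d\le1-x,\qquad x\le(\Pi-1)s_d .$$
If $\Pi>1$, then $0<x\le(e^x-1)(1-x)$. This says that $e^x(1-x)\ge1$, which is false for $x>0$.

(ii) Write $K=\begin{pmatrix}s&\ell^*\\ \ell&L\end{pmatrix}$ and $\delta=\det L$. By (i), $\delta\le1$. We have
\begin{equation}\label{eqn:strict}
F(K)-F(L)=(1-s)(1-\delta)-\ell^*(\adj L)\ell>0,
\end{equation}
so in fact $\delta<1$. From now on we use only \eqref{eqn:strict} and $\delta<1$. Both persist when a small multiple of $I$ is added to $K$, so by continuity we may assume that $K$ is positive definite.

Put $h=L^{-1}\ell$ and $\sigma=s-h^*Lh>0$. Then \eqref{eqn:strict} becomes $h^*Lh<(1-\sigma)(1-\delta)$. The Schur complement formulas give $\det K=\delta\sigma$ and $y^*K^{-1}y=b^*L^{-1}b+|\tau-h^*b|^2/\sigma$. Hence
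\begin{align*}
y^*(I-\adj K)y-b^*(I-\adj L)b&=|\tau|^2-\delta|\tau-h^*b|^2+\delta(1-\sigma)\,b^*L^{-1}b\\
&\ge-\frac{\delta}{1-\delta}|h^*b|^2+\delta(1-\sigma)\,b^*L^{-1}b,
\end{align*}
where we minimized over $\tau$. The last line is nonnegative, since $|h^*b|^2\le(h^*Lh)(b^*L^{-1}b)$.
\end{proof}

Our additive input consists of two results of Tao and Vu, stated without their explicit constants.

\begin{theorem}[{\cite[Theorem 1.21 and Corollary 1.18]{TVjohn}}]\label{theorem:john}
Let $G$ be an Abelian group and $d\ge1$ an integer.
\begin{enumerate}[(i)]
\item There is a constant $K_d$ such that, if $B\subset G$ is finite and nonempty and $k^d|B|\ge K_d|kB|$, then
$$x+H+Q\subset kB\subset x'+H+Q_{K_d}$$
for some $x,x'\in G$ and some symmetric proper coset-progression $H+Q$ of rank at most $d-1$.
\item Every symmetric coset-progression of rank at most $d$ lies in a symmetric $2$-proper one of rank at most $d$ that is larger by a factor $O_d(1)$.
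\end{enumerate}
\end{theorem}

As in \cite{NV,KNP}, these yield a long range inverse theorem.

\begin{lemma}\label{lemma:longrange}
Let $d\ge1$ be an integer, and let $k$ be sufficiently large in terms of $d$. If $0\in B\subset G$ and $|kB|\le k^d$, then $B$ lies in a symmetric proper coset-progression of rank $r\le d$ and size $O_d(k^{-r}|kB|)$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{theorem:john}(i) with $d+1$. Since $0\in kB$, the set $kB$ lies in $H+Q_{2K_{d+1}}$, which has size $O_d(|kB|)$. By (ii), $kB$ lies in a $2$-proper $H'+P'$ of rank at most $d$ and size $O_d(|kB|)$. Let $N_l$ be the bounds of $P'$.

Let $b\in B$ have coordinates $x_l$. Induction on $j\le k$, using $2$-properness, shows that $jb\in H'+P'$ has coordinates $jx_l$. Thus $|x_l|\le N_l/k$. Discard the generators with $N_l<k$, and divide the remaining $r$ bounds by $k$. The result is proper, contains $B$, and has size at most $(3/k)^r|H'+P'|$.
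\end{proof}

\section{The characteristic function: proof of Theorem \ref{theorem:fourier}}

Write $z=u+\sqrt{-1}\,v$ with $u,v\in\R^n$, and let $\one=(1,\dots,1)$.

\emph{Variance as a trace.} Consider any Hermitian $m\times m$ representation
\begin{equation}\label{eqn:rep}
g(t\one+xu+yv)=\det(tI+xU+yV).
\end{equation}
One exists by stability and Lemma \ref{lemma:rep}. The first two derivatives of $\log g(\one+xu)$ at $x=0$ give
$$\E\sum_iu_iX_i=\tr U,\qquad \CE(u)-\sum_iu_i^2\,\E X_i=-\tr U^2 .$$
The same holds for $v$ and $V$. Put $M=U+\sqrt{-1}\,V$. Since $u_i^2+v_i^2=1$ and $\sum X_i=m$, we obtain
\begin{equation}\label{eqn:dictionary}
g(z)=\det M,\qquad \E\sum_iz_iX_i=\tr M,\qquad \CE(z)=m-\tr M^*M .
\end{equation}

\emph{The upper bound.} The arithmetic-geometric mean inequality for the eigenvalues of $M^*M$ gives
$$|g(z)|^2=\det M^*M\le\Big(\frac{\tr M^*M}{m}\Big)^m=\Big(1-\frac{\CE(z)}m\Big)^m .$$

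\emph{The lower bound.} We must show that
$$D:=|g(z)|^2-1+\CE(z)\ge0.$$
By polarization \cite[Section 4]{BBL}, the $X_i$ can be realized as the sums over disjoint blocks of coordinates of a zero-one strongly Rayleigh vector. Repeating $z_i$ along the $i$th block leaves $D$ unchanged. So assume that $X\in\{0,1\}^n$. We induct on $n$, allowing $n\le 1$ and $m=0$; in those cases $D=0$. A deterministic coordinate can be deleted, so let $p=\P(X_1=1)\in(0,1)$ and $q=1-p$.

Write $g=qg_0+pz_1g_1$, where $g_j$ is the generating polynomial of $(X_2,\dots,X_n)$ given $X_1=j$. These polynomials have degrees $m$ and $m-1$. They are stable, being nonzero multiples of a real specialization and a derivative of $g$. Let $\CE_j$ and $D_j$ be the corresponding quantities. By induction $D_0,D_1\ge0$.

When $\zeta_2,\dots,\zeta_n$ lie in the upper half-plane, the root $\zeta_1=-qg_0(\zeta)/(pg_1(\zeta))$ of $g$ does not. Hence $\Im(g_1/g_0)\le0$ there. Lemma \ref{lemma:rep} therefore gives representations \eqref{eqn:rep} of $g_0$ and $g_1$ whose matrices $M_0$ and $M_1$ are related by
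$$M_0=\begin{pmatrix}\alpha&b^*\\ c&M_1\end{pmatrix}.$$
Both satisfy \eqref{eqn:dictionary}. The two conditional means of $\sum_{i=1}^nz_iX_i$ are $\tr M_0$ and $z_1+\tr M_1$, so
\begin{equation}\label{eqn:total}
\CE(z)=q\CE_0+p\CE_1+pq|\alpha-z_1|^2 .
\end{equation}

Define
$$\widetilde M:=\begin{pmatrix}pz_1+q\alpha&\sqrt q\,b^*\\ \sqrt q\,c&M_1\end{pmatrix}.$$
Expanding the determinant gives $\det\widetilde M=pz_1\det M_1+q\det M_0=g(z)$. The identity
$$|pz_1+q\alpha|^2=p+q|\alpha|^2-pq|\alpha-z_1|^2$$
and \eqref{eqn:total} give $\tr\widetilde M^*\widetilde M=m-\CE(z)$. Thus $D=F(\widetilde M^*\widetilde M)$.

Let $K=M_0^*M_0$. Deleting its first row and column leaves $L=M_1^*M_1+bb^*$. We have $\tr K=m-\CE_0\le m$ and $F(K)=D_0\ge0$, so Lemma \ref{lemma:matrix} applies. Put $y=(\overline{\alpha-z_1},\,b)$ and $\Lambda=\operatorname{diag}(\sqrt q,1,\dots,1)$. Block multiplication shows that
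$$\widetilde M^*\widetilde M=p\,e_1e_1^*+\Lambda(K-p\,yy^*)\Lambda .$$
Taking the determinant and the trace of the right-hand side, we get
$$D=p\,F(L-p\,bb^*)+q\,F(K-p\,yy^*).$$
Set $\beta_0=y^*(I-\adj K)y$ and $\beta_1=b^*(I-\adj L)b$. By \eqref{eqn:rankone}, $D_1=F(L)+\beta_1$ and $D=p(F(L)+p\beta_1)+q(D_0+p\beta_0)$. This can be written in two ways:
\begin{align}
D&=qD_0+p^2D_1+pq\,(F(L)+\beta_0),\label{eqn:first}\\
D&=qD_0+pD_1+pq\,(\beta_0-\beta_1).\label{eqn:second}
\end{align}
If $F(L)\ge0$, then \eqref{eqn:first} and Lemma \ref{lemma:matrix}(i) give $D\ge0$. If $F(L)<0$, then \eqref{eqn:second} and Lemma \ref{lemma:matrix}(ii) give $D\ge0$. \qed

\section{Inverse results in Abelian groups: proof of Theorems \ref{theorem:inverse} and \ref{theorem:converse}}

For $\chi\in\widehat G$ put
$$\CE(\chi):=\sum_{i<j}c_{ij}|\chi(a_i-a_j)-1|^2.$$
We have $\E\chi(S)=g(\chi(a_1),\dots,\chi(a_n))$. Parseval's identity and Fourier inversion give $\int|\E\chi(S)|^2d\mu\le\rho\le\int|\E\chi(S)|\,d\mu$. So Theorem \ref{theorem:fourier} yields
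\begin{equation}\label{eqn:sandwich}
\int\max\{0,1-\CE(\chi)\}\,d\mu\ \le\ \rho\ \le\ \int e^{-\CE(\chi)/2}\,d\mu .
\end{equation}

\begin{proof}[Proof of Theorem \ref{theorem:inverse}]
We treat the general weights $c'_{ij}$. Let
$$\Phi(\chi):=\frac12\sum_{i<j}c'_{ij}|\chi(a_i-a_j)-1|^2 .$$
The hypothesis on $c'$, applied to real and imaginary parts, gives $\Phi\le\CE/2$.

\emph{Large level sets.} Let $T_\ell=\{\chi:\Phi(\chi)\le\ell\}$. By \eqref{eqn:sandwich}, $\rho\le\sum_{\ell\ge1}e^{1-\ell}\mu(T_\ell)$. As $\sum_{\ell\ge1}e^{1-\ell/2}<5$, some integer $\ell\ge1$ satisfies
$$\mu(T_\ell)\ge\rho e^{\ell/2}/5 .$$
In particular $\ell=O_C(\log t)$.

\emph{Exceptional pairs.} For $a\in G$, let $\|a\|^2$ be the average of $|\chi(a)-1|^2$ over $T_\ell$. Then $\|\cdot\|$ obeys the triangle inequality, and $\sum_{i<j}c'_{ij}\|a_i-a_j\|^2\le2\ell$. Let $B$ consist of $0$ and the differences $a_i-a_j$ with $\|a_i-a_j\|^2\le2\ell/t$. The pairs whose difference is outside $B$ have total weight at most $t$.

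\emph{Dual sets.} Put $k=\lfloor\sqrt{t/2\ell}\rfloor$, so that $k\ge t^{1/3}$ for large $t$. Every $a\in kB$ has $\|a\|\le1$, so the average of $\Re\chi(a)$ over $T_\ell$ is at least $1/2$. Parseval's identity for the indicator of $T_\ell$ now gives
$$|kB|\le\frac4{\mu(T_\ell)}\le20e^{-\ell/2}\rho^{-1}\le20k^{3C}.$$

\emph{Long range inverse theorem.} By Lemma \ref{lemma:longrange}, $B$ lies in a symmetric proper $H+P$ of rank $r=O_C(1)$ with
$$|H+P|=O_C\big(\ell^{r/2}e^{-\ell/2}\rho^{-1}t^{-r/2}\big)=O_C\big(\rho^{-1}t^{-r/2}\big).$$
Finally $1\le|H+P|=O_C(t^{C-r/2})$, which forces $r\le2C$ when $t$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:converse}]
We may assume that the bounds $N_l$ are positive integers. Put $\delta=(4\pi(r+1)\sqrt{1+W})^{-1}$. For each $l$, cut the unit circle into $\lceil N_l/\delta\rceil$ equal arcs. Classify the characters by their restriction to $H$ and by the arcs containing the values $\chi(g_l)$. There are at most $|H|\prod_l(2N_l/\delta)\le\delta^{-r}|H+P|$ classes.

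Take a class of largest measure, and divide it by one of its members. This gives a set of characters, of measure at least $\delta^r/|H+P|$, with $|\chi(a)-1|\le2\pi r\delta$ for all $a\in H+P$. On this set
$$\CE(\chi)\le W(2\pi r\delta)^2+4\cdot\frac1{16}\le\frac12 .$$
By \eqref{eqn:sandwich}, $\rho\ge\delta^r/(2|H+P|)$.
\end{proof}

\section{Singularity: proof of Theorem \ref{theorem:singular}}

Let $m\ge1$ be the degree, and let $X^{(1)},\dots,X^{(n)}$ be the rows. Note that $\kappa\le\Var X_1\le1/4$.

\emph{The lower bound.} Let $I$ attain $\kappa$, and put $Z=\sum_{i\in I}X_i$. Two independent copies of $Z$ differ with probability at most $2\Var Z=2\kappa$. By Jensen's inequality, all $n$ rows give the same value of $Z$ with probability
$$\sum_s\P(Z=s)^n\ge\Big(\sum_s\P(Z=s)^2\Big)^{n-1}\ge(1-2\kappa)^{n-1}\ge e^{-3\kappa n}.$$
If that common value is $s$, then $m\one_I-s\one$ is a nonzero kernel vector.

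\emph{Setup for the upper bound.} By enlarging $C$, we may assume that $\kappa n\ge C_0\log n$ for a large absolute constant $C_0$. Put $w_0=2^{14}$ and $\eta=2^{-11}$. The function $\log\varphi$ is convex, with $\varphi(0)=1$ and $\varphi(w_0)<1$. So there is an absolute $c_0>0$ with
$$\varphi(w)\le e^{-c_0w}\qquad(0\le w\le w_0).$$
Put $k=\lfloor n/2\rfloor$ and $\theta=e^{-c_0\eta\kappa n/4}$. Then $n\theta\le1/2$.

For a partition $\pi$ of $[n]$, let $w(\pi)$ be the total weight of the pairs that it separates. For a subspace $V\subset\Q^n$, let $\pi(V)$ be the partition in which $i$ and $j$ share a block exactly when $e_i-e_j\in V$. Write $w(V)=w(\pi(V))$.

We compare $X$ with
$$Y:=\sum_{i<j}(N_{ij}-N'_{ij})(e_i-e_j),$$
where $N_{ij},N'_{ij}$ are independent Poisson variables of mean $\eta c_{ij}$. Given $V$, take $G=\Z^n/(V\cap\Z^n)$, and let $a_i$ be the image of $e_i$. Then $G$ is torsion-free and $\widehat G$ is a torus. By \eqref{eqn:sandwich} and Fourier inversion,
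$$p(V):=\P(X\in V)\le\int e^{-\CE/2}d\mu,\qquad q(V):=\P(Y\in V)=\int e^{-\eta\CE}d\mu .$$
Corollary \ref{cor:erdos}, whose proof in Section \ref{section:cor} uses only \eqref{eqn:sandwich}, gives $p(V)\le\varphi(w(V))$.

\begin{claim}\label{claim:trees}
\begin{enumerate}[(i)]
\item At most $2n^{8w/\kappa}$ partitions have $w(\pi)\le w$.
\item If $\dim V<k$, then $q(V)\le\theta^2$.
\end{enumerate}
\end{claim}

\begin{proof}
A $2N$-edge-connected multigraph contains $N$ edge-disjoint spanning trees \cite{NW,Tutte}. Apply this to the multigraph with $\lceil2Nc_{ij}/\kappa\rceil$ edges between $i$ and $j$, choose one of the trees uniformly, and let $N\to\infty$ along a subsequence. We obtain a random tree $\mathcal T$ on $[n]$ with
$$\P(ij\in\mathcal T)\le2c_{ij}/\kappa .$$

(i) Put $s=\lfloor4w/\kappa\rfloor$. By Markov's inequality, a partition with $w(\pi)\le w$ separates at most $s$ edges of $\mathcal T$ with probability at least $1/2$. For a fixed tree there are at most $n^s$ ways to choose the separated edges. There are then at most $\min\{s+1,n\}!\le n^s$ ways to group the resulting components into blocks. Double counting gives the bound $2n^{2s}$.

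(ii) By Jensen's inequality,
$$q(V)\le\E_{\mathcal T}\int\prod_{ij\in\mathcal T}e^{-\eta\kappa(1-\Re\chi(a_i-a_j))}\,d\mu .$$
For each tree, at least $n-1-\dim V\ge n/2$ of its edge vectors $e_i-e_j$ are linearly independent modulo $V$. The corresponding values $\chi(a_i-a_j)$ are independent and uniform on the circle. Bounding the other factors by $1$ gives $q(V)\le\varphi(\eta\kappa)^{n/2}\le\theta^2$.
\end{proof}

\begin{claim}\label{claim:swap}
If $w(V)>w_0$, then $p(V)\le q(V)/16$.
\end{claim}

\begin{proof}
Let $T(s)=\{\chi:\CE(\chi)\le s\}$. Since $\sqrt{\CE}$ is subadditive, a product of $32$ members of $T(s)$ lies in $T(2^{10}s)$. If $s\le16$, then $2^{10}s<2w(V)=\int\CE\,d\mu$, so $\mu(T(2^{10}s))<1$. Nonempty compact subsets of a torus satisfy $\mu(TT')\ge\min\{1,\mu(T)+\mu(T')\}$ \cite{Kn}. Hence $\mu(T(s))\le\mu(T(2^{10}s))/32$ for $s\le16$, and
$$\int_{T(16)}e^{-\CE/2}d\mu=\frac12\int_0^\infty e^{-s/2}\mu\big(T(\min\{s,16\})\big)ds\le\frac1{64}\int_0^\infty e^{-s/2}\mu\big(T(2^{10}s)\big)ds=\frac{q(V)}{32}.$$
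Outside $T(16)$ we have $e^{-\CE/2}\le e^{-4}e^{-\eta\CE}$, so that region also contributes at most $q(V)/32$.
\end{proof}

Let $\CV\subset\Q^n$ be the row space of $Q_n$. We cover the event $\CV\ne\Q^n$ by three cases.

\emph{Unlikely subspaces: $p(\CV)\le\theta$.} Some row lies in the span of the others, and this span is $\CV$. Conditioning on the other rows shows that this case has probability at most $n\theta$.

\emph{Small cuts: $w(\CV)\le w_0$.} The space $\CV$ contains a vector with nonzero coordinate sum. Being proper, it cannot also contain every $e_i-e_j$. So $\pi(\CV)$ has at least two blocks.

Fix a partition $\pi$ with $b\ge2$ blocks and weight $w\le w_0$. Each block defines a cut, so $w\ge b\kappa/2$. In particular $w\ge\kappa$ and $b\le2w/\kappa\le n/2$. Let $V_\pi$ be the span of the vectors $e_i-e_j$ with $i,j$ in a common block. It has dimension $n-b$. If $\CV$ is proper and $\pi(\CV)=\pi$, then $\CV$ is spanned by $V_\pi$ and some $b-1$ rows. Choose these rows and condition on them. The resulting space must have partition $\pi$, and then each other row lies in it with probability at most $e^{-c_0w}$. Hence
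$$\P\big(\CV\ne\Q^n,\ \pi(\CV)=\pi\big)\le n^{2w/\kappa}e^{-c_0wn/2}.$$
Group the partitions according to $j=\lfloor w/\kappa\rfloor\ge1$, so that $w\le2j\kappa$. By Claim \ref{claim:trees}(i), this case has probability at most
$$\sum_{j\ge1}2n^{16j}n^{4j}e^{-c_0j\kappa n/2}\le4n^{20}e^{-c_0\kappa n/2}.$$

\emph{Swapping: $p(\CV)>\theta$ and $w(\CV)>w_0$.} Fix a subspace $V$ with these properties. By Claim \ref{claim:swap}, $q(V)>\theta$. Let $Y_1,\dots,Y_k$ be independent copies of $Y$, independent of the rows. Condition on all of them lying in $V$. By Claim \ref{claim:trees}(ii), each lies in the span of its predecessors with probability at most $\theta^2/q(V)\le\theta$. So they are linearly independent with conditional probability at least $1/2$.

Suppose that they are independent vectors of $V$ and that $\CV=V$. Then $V$ is spanned by $Y_1,\dots,Y_k$ and some $n-k$ rows, and the other $k$ rows lie in $V$. Therefore
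$$\frac12q(V)^k\,\P(\CV=V)\le\binom nk\,p(V)^k\,\P\big(\Span(Y_1,\dots,Y_k,X^{(1)},\dots,X^{(n-k)})=V\big).$$
The events on the right are disjoint for distinct $V$. Divide by $q(V)^k/2$, apply Claim \ref{claim:swap}, and sum over $V$. This case has probability at most $2^{n+1}16^{-k}\le2^{3-n}$.

Altogether,
$$\P(\det Q_n=0)\le n\theta+4n^{20}e^{-c_0\kappa n/2}+2^{3-n}\le n^Ce^{-c\kappa n}$$
for suitable absolute constants. \qed

\section{Proof of the corollaries}\label{section:cor}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
(i) The gap condition says that the weights $c'_{ij}=\lambda/n$ are admissible in Theorem \ref{theorem:inverse}. Apply that theorem with $t=\lambda n'/2$ and exponent $2C$. At most $nn'/2$ pairs have their difference outside $H+P$. So some index $j$ belongs to at most $n'$ such pairs, and $a_j+H+P$ is the required translate.

(ii) If $\lambda n=O_\eps(1)$, then $n=O_\eps(1)$ and the claim is trivial. So let $\lambda n$ be large. We may assume that $\rho\ge\lambda^{-1/2}n^{-3/2}\ge(\lambda n/3)^{-1-1/\eps}$. Apply (i) with $n'=n/3$. The progression has at least $2n/3>1$ elements and $H$ is trivial, so $r\ge1$. Thus $n=O_\eps(\rho^{-1}(\lambda n)^{-1/2})$.
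\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:erdos}]
We may assume that $w>0$. For nonzero $b\in G$, the value $\chi(b)$ is uniform on the circle. By \eqref{eqn:sandwich} and convexity,
$$\rho\le\sum_{i<j:\ a_i\ne a_j}\frac{c_{ij}}w\int e^{-w(1-\Re\chi(a_i-a_j))}d\mu=\varphi(w).$$

For sharpness, take $A=(1,0)$ and
$$g=(pz_1+(1-p)z_2)^N((1-p)z_1+pz_2)^N,\qquad 2Np(1-p)=w,\quad p\le1/2.$$
As $N\to\infty$, the variable $S-N$ converges in law to a difference of two independent Poisson variables of mean $w/2$. That difference vanishes with probability $\varphi(w)$.

For the last assertion, Esseen's inequality \cite{Es} bounds $\sup_x\P(|S-x|\le1)$ by $O(\int_0^1|\E e^{2\pi\sqrt{-1}\xi S}|\,d\xi)$. Apply Theorem \ref{theorem:fourier}, keep only the pairs with $|a_i-a_j|\ge1$, and use convexity as before. It remains to note that $\int_0^1e^{-w'(1-\cos2\pi\xi b)}d\xi\le2\varphi(w')$ when $|b|\ge1$.
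\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trees}]
By the transfer current theorem \cite{BP}, $c_{ef}$ is the square of the current through $f$ when a unit current is sent between the endpoints of $e$.

(i) Here $n=\binom v2$. We have $c_{ef}=v^{-2}$ for adjacent edges and $c_{ef}=0$ for disjoint edges. The nonzero Laplacian eigenvalues of the line graph of the complete graph are $v$ and $2v-2$. Hence
$$\frac1v\sum_eu_e^2\le\CE(u)\le\frac2v\sum_eu_e^2\qquad\text{whenever }\sum_eu_e=0 .$$
It follows that $1/(2v)\le\kappa\le2/v$, and Theorem \ref{theorem:singular} gives the singularity estimate. Corollary \ref{cor:gap}(ii) with $\lambda=1/v$ gives $\rho=O(v^{-5/2})$. For the weights $1,\dots,n$, the sum $S$ is an integer with variance $O(v^5)$. Chebyshev's inequality then gives $\rho=\Omega(v^{-5/2})$.

(ii) Send a unit current from $x$ to a neighbor $x'$, and let $h(y)$ be the potential drop from $x$ to $y$. The function $h$ is nonnegative, harmonic off $\{x,x'\}$, and largest at $x'$. Its values at the neighbors of $x$ sum to $1$, so $h(x')\ge1/(2d)$. If $xx'y'y$ is a unit square, harmonicity gives
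$$h(y)\ge\frac{h(y')}{2d}\ge\frac{h(x')}{(2d)^2}\ge(2d)^{-3}.$$
So $c_{ef}\ge(2d)^{-6}$ whenever $e$ and $f$ are adjacent and perpendicular. Such pairs form a connected graph on the edge set. Hence $(2d)^{-6}\le\kappa\le1/4$, and Theorem \ref{theorem:singular} applies.
\end{proof}

\end{document}
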